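# Supply graphs on surfaces and the growth of dual fractionality in undirected multiflow problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirai proved that the dual of the maximum multiflow problem with a fixed integral terminal weight μ has optimal solutions of bounded denominator exactly when the tight span of μ has dimension at most two. We show that this class of weights does not grow when the supply graph is required to be planar, and we determine how fast the denominators grow outside the class. Fix an integral μ whose tight span has dimension $d\ge3$. Over connected graphs with at most $m$ edges and genus at most $g$, the worst dual denominator is $(m/(g+1))^{\Theta(g+1)}$, provided that $m/(g+1)$ exceeds a constant. All constants may depend on μ. For planar graphs the growth is polynomial, of degree at least $\lfloor d/3\rfloor$. The lower bounds also hold for optimal multiflows. They come from a planar tube that three commodities make rigid. The upper bound, which concerns the dual only, comes from representing a dual extreme point by closed curves on the surface.

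## 1 Introduction and main results

Let $S$ be a finite set of terminals. An *integral weight* is a symmetric function $\mu:S\times S\to\mathbf Z_+$ with zero diagonal. A *network* is a connected undirected graph $G=(V,E)$ with $S\subseteq V$ and a capacity $c:E\to\mathbf Z_+$. An *$S$-path* $P$ joins two distinct terminals $s_P,t_P$. We study the linear program

$$M(G;S,\mu):\quad \text{Maximize }\sum_P\mu(s_P,t_P)\lambda(P)\quad\text{subject to }\lambda\ge0,\ \ \sum_{P\ni e}\lambda(P)\le c(e)\ \ (e\in E),$$

where $P$ runs over the $S$-paths. Its feasible solutions are the *multiflows*. The dual program $M^*(G;S,\mu)$ minimizes $\sum_e c(e)l(e)$ over the polyhedron

$$\mathcal D(G;\mu)=\{l\in\mathbf R_+^E\mid l(P)\ge\mu(s_P,t_P)\text{ for every $S$-path }P\}.$$

Let $k(G,c)$ and $k^*(G,c)$ be the least positive integers $k$ for which the primal and the dual, respectively, have a $1/k$-integral optimal solution.

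Whether these numbers are bounded depends on the *tight span* $T(S,\mu)$, the set of coordinatewise minimal points of

$$P(S,\mu)=\{p\in\mathbf R^S\mid p(s)+p(t)\ge\mu(s,t)\ \ (s,t\in S)\}.$$

Karzanov treated 0-1 weights [8] and metrics [9], and Hirai obtained the general statement.

**Theorem 1.1** ([6]). *Let μ be an integral weight on $S$.*

(1) *If $\dim T(S,\mu)\le2$, then $k^*(G,c)$ divides 4 for every network.*

(2) *If $\dim T(S,\mu)\ge3$, then $k^*(G,c)$ is unbounded.*

Hirai later showed that $k(G,c)$ is also bounded in case (1) [7]. In case (2) it is unbounded; for three commodities this goes back to Lomonosov [11].

The proof of (2) uses complete supply graphs. This leaves open whether more weights have bounded fractionality when the supply graph is planar. The Okamura–Seymour theorem [12] gives some reason to hope so, since it implies a bound for every weight when the terminals lie on one face (Section 8). We therefore ask:

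(G\*) For a fixed weight with $\dim T(S,\mu)\ge3$, how does $k^*(G,c)$ depend on the size and the genus of $G$?

Let $\varphi_\mu(m,g)$ and $\varphi^*_\mu(m,g)$ be the maxima of $k(G,c)$ and $k^*(G,c)$ over networks with at most $m$ edges and orientable genus at most $g$. Our main theorem answers (G\*) up to a constant factor in the exponent.

**Theorem 1.2.** *Let μ be an integral weight on $S$ with $\dim T(S,\mu)\ge3$. There is a constant $\rho_0$ such that, whenever $g\ge0$ and $\rho=m/(g+1)\ge\rho_0$, we have:*

(1) *Both $\varphi_\mu(m,g)$ and $\varphi^*_\mu(m,g)$ are at least $\rho^{(g+1)/8}$.*

(2) *$\varphi^*_\mu(m,g)$ is at most $\rho^{4|S|^2(g+1)}$.*

For planar graphs we can say more. Write $\|\mu\|$ for the largest value of μ.

**Theorem 1.3.** *Let μ be an integral weight on $S$ with $d=\dim T(S,\mu)\ge3$.*

(1) *For every integer $K\ge2$ there is a planar network with $6K+|S|$ edges for which $k(G,c)$ and $k^*(G,c)$ are at least $K/\|\mu\|$. It has maximum degree at most 4 and treewidth at most 3, and its terminals lie on two faces.*

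(2) *As $m\to\infty$, both $\varphi_\mu(m,0)$ and $\varphi_\mu^*(m,0)$ are $\Omega(m^{\lfloor d/3\rfloor})$, and $\varphi^*_\mu(m,0)=O(m^{3|S|^2})$.*

Thus planarity adds no weight to the class in Theorem 1.1 (1). The example in Theorem 1.3 (1) is minimal in two respects: with treewidth 2, or with one face in place of two, $k^*(G,c)$ is bounded for every integral weight (Proposition 8.1).

The upper bounds follow from a statement about all extreme points, which needs no assumption on the tight span.

**Theorem 1.4.** *Let μ be an integral weight on $n$ terminals, and let $G$ be a connected graph with at most $m$ edges and genus at most $g$. Each extreme point of $\mathcal D(G;\mu)$ is $1/k$-integral for some positive integer*

$$k\le\Bigl(3+\frac{3^{n+1}m}{g+1}\Bigr)^{n(3n+4g)}.$$

For comparison, Cramer's rule applied directly to the path constraints gives only $2^{O(m\log m)}$. We know of no earlier bounds on these denominators in terms of the genus. Among related results, Garg, Kumar and Sebő [5] give plane instances without half-integral optimal multiflows. Chen and Tan [2] use a three-dimensional tight span to show that contractions of bounded size cannot approximate all six-terminal networks arbitrarily well.

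**Overview.** Hirai proves Theorem 1.1 (2) by stacking copies of $K_{3,3}^-$, the graph $K_{3,3}$ with one edge removed, inside a three-dimensional face of the tight span [6, Section 10]. We take from him both this idea and the passage from a rigid configuration to an extreme point. Our observation is that such a stack can be drawn as a spiral in the plane, and that six edges to the terminals suffice to make it rigid. Substituting one stack for an edge of another multiplies the denominators, at the cost of a bounded number of handles.

For the upper bound, we represent a dual solution by closed curves and remove as many crossings as possible. This technique comes from Lins [10] and from Schrijver's homotopic circulation theorem [13]. Reducing a problem on a surface to a bounded number of topological parameters is also the theme of [1] for a single commodity and of [3] for multicuts. We show that our curves, and the recombinations of them that we allow, automatically satisfy all but $O(n(n+g))$ of the equations defining an extreme point. The determinant of the remaining equations is then estimated by total unimodularity.

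Sections 2–5 contain the lower bounds, and Sections 6 and 7 contain the upper bound. Section 8 treats the two bounded cases, and Section 9 lists what remains open.

**Notation.** Graphs may have loops and parallel edges. The characteristic vector of a set $A$ is $\chi_A$, and we identify a path with its edge set. For $z\in\mathbf R^E$ we put $z(P)=\sum_{e\in P}z(e)$. An $S$-path $P$ is *tight* for $l\in\mathcal D(G;\mu)$ if $l(P)=\mu(s_P,t_P)$. A tight path is a shortest path between its ends. All curves and paths on surfaces are piecewise linear.

## 2 Elementary properties of the dual polyhedron

The next two lemmas reduce the lower bounds to finding tight paths that force an edge to be very short.

**Lemma 2.1.** *Let $l\in\mathcal D(G;\mu)$, and let $e$ be an edge of positive length on a tight path. There is an extreme point $l^*$ with $l^*(e)>0$ such that every path tight for $l$ is tight for $l^*$.*

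*Proof.* Write $l=\sum_i\theta_il_i+z$, where the sum is a convex combination of extreme points with positive coefficients and $z\ge0$. A path tight for $l$ is tight for each $l_i$, and $z$ vanishes on it. Hence $z(e)=0$, and $l_i(e)>0$ for some $i$. □

The second lemma uses the rounding argument familiar from total dual integrality [4].

**Lemma 2.2.** *Let μ be integral, let $l^*$ be an extreme point of $\mathcal D(G;\mu)$, and let $e\in E$. There is a capacity $c:E\to\{1,\dots,|E|\}$ for which the optimal value is congruent to $l^*(e)$ modulo 1. For this capacity, the denominator of $l^*(e)$ divides both $k(G,c)$ and $k^*(G,c)$.*

*Proof.* Choose a basis $b_1,\dots,b_{|E|}$ of $\mathbf R^E$ consisting of characteristic vectors of tight paths and of edges of length zero. Each $b_i\cdot l^*$ is an integer. Write $\chi_{\{e\}}=\sum_i a_ib_i$, take $\theta_i\in(0,1]$ congruent to $a_i$ modulo 1, and put $c=\sum_i\theta_ib_i$. Then $c-\chi_{\{e\}}$ is an integer combination of the $b_i$. So $c$ is integral, its entries lie in the stated range, and $c\cdot l^*\equiv l^*(e)\pmod 1$.

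Send $\theta_i$ units of flow along each path in the basis. This gives a multiflow of value $c\cdot l^*$, which is therefore the optimal value. If either program has a $1/k$-integral optimal solution, then $k$ times this value is an integer. □

## 3 Tubes and their rigidity

For $K\ge2$, the *tube* $H_K$ has vertices $0,1,\dots,3K+1$, *short edges* $\{j,j+1\}$ and *long edges* $\{j,j+3\}$. It has $6K$ edges, and any six consecutive vertices induce $K_{3,3}^-$. Its *spine* is the path $0,3,\dots,3K$, which has $K$ edges.

The tube is planar. Place $j$ at radius $j+1$ and angle $2\pi j/3$, draw the short edges along the spiral through these points, and draw the long edges radially. The vertices $0,1,2$ lie on the face containing the origin, and the last three vertices lie on the outer face. The sets of four consecutive vertices form a path decomposition of width 3.

For $a\in\{0,1,2\}$, an *$a$-route* is a path from $a$ to $a+3K-1$ all of whose steps are $+3$, apart from either two steps $+1$ or one step $-1$. Every route has $K+1$ edges.

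**Lemma 3.1.** *Let $z$ be a real function on the edges of $H_K$. Suppose that, for each $a$, all $a$-routes have the same $z$-length. Then $z$ is constant.*

*Proof.* Put $\alpha_j=z(\{j,j+3\})$ and $\beta_j=z(\{j,j+1\})$. Fix $0\le j\le3K-3$.

The paths $(j,j+1,j+4)$ and $(j,j+3,j+4)$ extend to routes by a common prefix and a common suffix. If $j\le3K-4$, start at $j\bmod 3$, reach $j$ by long edges, and continue from $j+4$ by one short edge and then by long edges. If $j=3K-3$, start with $(2,3)$ and reach $j$ by long edges; no suffix is needed. Hence

$$\beta_j+\alpha_{j+1}=\alpha_j+\beta_{j+3}.\tag{3.1}$$

The paths $(j+1,j,j+3)$ and $(j+1,j+4,j+3)$ extend by long edges to $a$-routes, where $a=(j+1)\bmod3$. Hence

$$\beta_j+\alpha_j=\alpha_{j+1}+\beta_{j+3}.\tag{3.2}$$

By (3.1) and (3.2), all $\alpha_j$ have a common value α, and $\beta_j$ depends only on $j$ modulo 3.

Finally, extend $(a,a+1,a+2)$ and $(a,a+3,a+2)$ by long edges. This gives $\beta_a+\beta_{a+1}=\alpha+\beta_{a+2}$ for each $a$ modulo 3. Adding the equations for $a$ and $a+1$ yields $\beta_{a+1}=\alpha$. □

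**Lemma 3.2.** *There is a map $x=(x_0,x_1,x_2):V(H_K)\to\mathbf R^3$ with the following properties:*

(1) *Every edge has $l_\infty$-length 1, and $x(j+3)-x(j)=(1,1,1)$.*

(2) *The coordinate $x_a$ increases by 1 at each step of an $a$-route.*

*Proof.* Let $x_a(j+1)-x_a(j)$ be $-1$ if $j\equiv a+2\pmod3$, and $+1$ otherwise. This gives (1). On an $a$-route, a step $+1$ starts at a vertex congruent to $a$ or $a+1$, and a step $-1$ ends at a vertex congruent to $a+2$. This gives (2). □

**Example 3.3.** Give weight 1 to the three pairs $\{a,a+3K-1\}$ in $H_K$, and weight 0 to the other pairs of these six vertices. The constant function $1/(K+1)$ is dual feasible by Lemma 3.2, and it is an extreme point by Lemma 3.1. By Lemma 2.2, every integer $K+1\ge3$ is the denominator of the optimal value of a planar three-commodity problem.

## 4 Constructions of networks using $T(S,\mu)$

For $p\in T(S,\mu)$, the *equality graph* of $p$ has vertex set $S$ and an edge $st$, possibly a loop, whenever $p(s)+p(t)=\mu(s,t)$. We use two facts from [6, Lemma 3.1 and Proposition 6.1]. Every vertex of this graph is incident with an edge. The number of its bipartite components is the dimension of the face of $T(S,\mu)$ having $p$ in its relative interior, where a loop counts as an odd cycle.

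**Lemma 4.1.** *Suppose that $\dim T(S,\mu)\ge3$. There are six distinct terminals $s_a,t_a$ $(a=0,1,2)$, a number $\varepsilon>0$, and an $l_\infty$-isometric map $x\mapsto p_x$ from $[-\varepsilon,\varepsilon]^3$ into $P(S,\mu)$ such that*

$$p_x(s_a)=p_0(s_a)+x_a\ge\varepsilon,\qquad p_x(t_a)=p_0(t_a)-x_a\ge\varepsilon,\qquad p_0(s_a)+p_0(t_a)=\mu(s_a,t_a).$$

*Proof.* Take $p_0\in T(S,\mu)$ whose equality graph has at least three bipartite components. Choose three of them, with bipartitions $(A_a,B_a)$ and edges $s_at_a$, where $s_a\in A_a$. Put $p_x=p_0+\sum_ax_a(\chi_{A_a}-\chi_{B_a})$. Every defining inequality of $P(S,\mu)$ that is tight at $p_0$ remains tight, and the others remain valid for small $x$. The six terminals carry no loops, so $p_0$ is positive on them. Any sufficiently small ε therefore works. □

**Proposition 4.2.** *Let μ be integral with $\dim T(S,\mu)\ge3$. For all integers $K\ge2$ and $h\ge1$ there is a network with at most $6h(K+1)+|S|$ edges and genus at most $7(h-1)$ such that*

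$$k(G,c),\ k^*(G,c)\ \ge\ K^h/\|\mu\|.$$

*Proof.* *The graph.* Take copies $H^1,\dots,H^h$ of $H_K$, disjoint from $S$. In each copy, join vertex $a$ to $s_a$ and vertex $a+3K-1$ to $t_a$, for $a=0,1,2$.

For $1\le i<h$, replace the edge $\{1,4\}$ of $H^{i+1}$ by the spine of $H^i$. That is, delete this edge and identify its ends $1$ and $4$ with the vertices $0$ and $3K$ of $H^i$, respectively. A route of $H^{i+1}$ that used the deleted edge now follows this spine. No spine contains a deleted edge. Finally, arrange the remaining terminals in a path hanging from vertex $0$ of $H^1$. Call the resulting graph $G$.

The bound on the number of edges is immediate. To bound the genus, begin with $h$ disjoint planar graphs, each having its own six pendant terminals. Each copy after the first is attached by eight identifications of vertices. The first of these joins two components and needs no handle. Each of the other seven needs at most one.

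*A feasible length function.* Place $H^i$ in $\mathbf R^3$ by $K^{i-1}$ times the map of Lemma 3.2. The spine of $H^i$ and the edge that it replaces have the same displacement $K^i(1,1,1)$. We may therefore translate the copies so that identified vertices coincide. Shrink the whole configuration into $[-\varepsilon,\varepsilon]^3$, and let $x(v)$ be the position of a nonterminal $v$.

Put $l(uv)=\|x(u)-x(v)\|_\infty$ on edges between nonterminals, and $l(sv)=p_{x(v)}(s)$ on edges at the six terminals. Give length $\|\mu\|$ to each edge of the hanging path.

An $S$-path using an edge of the hanging path satisfies its constraint. Any other $S$-path has the form $(s,u,\dots,v,t)$, with $u,v$ nonterminals. Its part from $u$ to $v$ has length at least $\|x(u)-x(v)\|_\infty$, because a passage through a terminal costs at least $2\varepsilon$, the diameter of the cube. Its total length is therefore at least

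$$p_{x(u)}(s)+\|p_{x(u)}-p_{x(v)}\|_\infty+p_{x(v)}(t)\ \ge\ p_{x(v)}(s)+p_{x(v)}(t)\ \ge\ \mu(s,t).$$

Thus $l\in\mathcal D(G;\mu)$.

*Tight paths.* Take an $a$-route of any copy, running from $u$ to $v$, and extend it to $s_a$ and $t_a$. By Lemma 3.2 its length is

$$\bigl(p_0(s_a)+x_a(u)\bigr)+\bigl(x_a(v)-x_a(u)\bigr)+\bigl(p_0(t_a)-x_a(v)\bigr)=\mu(s_a,t_a).$$

So all extended routes are tight. Apply Lemma 2.1 to the edge $e=\{0,3\}$ of $H^1$, and let $l^*$ be the resulting extreme point.

Assign to each deleted edge the $l^*$-length of the spine replacing it. By Lemma 3.1, all edges of $H^i$ then have a common length $\alpha_i$. Hence $\alpha_{i+1}=K\alpha_i$. An extended route of $H^h$ shows that $(K+1)\alpha_h\le\|\mu\|$. Consequently

$$0<l^*(e)=\alpha_1\le\|\mu\|/K^h.\tag{4.1}$$

The denominator of $l^*(e)$ is thus at least $K^h/\|\mu\|$, and Lemma 2.2 supplies the capacity. □

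## 5 Proofs of the lower bounds

*Proof of Theorem 1.2 (1).* Apply Proposition 4.2 with

$$h=\lfloor g/7\rfloor+1,\qquad K=\lfloor(\rho-|S|)/6\rfloor-1.$$

Then $(g+1)/7\le h\le g+1$. The network has genus at most $g$ and at most $(g+1)(\rho-|S|)+|S|\le m$ edges. For large $\rho_0$ we have $K\ge2$ and $K/\|\mu\|\ge\rho^{7/8}$. Since $\|\mu\|\ge1$,

$$K^h/\|\mu\|\ge(K/\|\mu\|)^h\ge\rho^{(g+1)/8}.\qquad\square$$

*Proof of Theorem 1.3 (1).* Take $h=1$. The graph is $H_K$ with six pendant edges and a hanging path on the other terminals, so it has $6K+|S|$ edges. Draw the $t_a$ in the outer face and all other terminals in the face containing the origin. The bounds on degree and treewidth follow from Section 3. □

*Proof of the lower bound in Theorem 1.3 (2).* Take a point of $T(S,\mu)$ whose equality graph has $d$ bipartite components, and choose one edge in each. Grouping these edges in threes gives disjoint six-element sets $S_1,\dots,S_b$, where $b=\lfloor d/3\rfloor$. The restriction of the point to $S_i$ lies in $T(S_i,\mu|_{S_i})$, and its equality graph is a perfect matching. So this tight span has dimension at least 3.

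Apply the construction of Proposition 4.2 to $(S_i,\mu|_{S_i})$, with $h=1$ and a parameter $K_i$. Let $\alpha_i$ be the common length of the tube edges in the extreme point obtained, and let $q_i$ be its denominator.

Consider the face of the dual polyhedron on which all extended routes are tight. By Lemma 3.1 it is parametrized by the common length α of the tube edges and the six pendant lengths $y_s$. In these variables it is given by nonnegativity and

$$y_s+y_t+\delta_{st}\alpha\ge\mu(s,t)\qquad(s,t\in S_i,\ s\ne t),$$

with equality for the three pairs $s_a,t_a$. Here $\delta_{st}$ is the graph distance in the tube between the neighbours of $s$ and $t$. It differs by at most 4 from either $0$ or $K_i$.

Only the column of α depends on $K_i$. Cramer's rule therefore gives

$$\alpha_i=\frac{A_i}{B_iK_i+C_i},$$

where $A_i,B_i,C_i$ are integers of absolute value at most a constant $c_0=c_0(\mu)\in\mathbf Z_+$. By (4.1), $A_i\ne0$, and $B_i\ne0$ once $K_i$ is large. Thus $q_i$ divides $B_iK_i+C_i$, and $q_i=\Omega(K_i)$.

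Now choose $K_i=K+3c_0^2i$, with $K$ large. For $i\ne j$, the number $\gcd(q_i,q_j)$ divides

$$B_j(B_iK_i+C_i)-B_i(B_jK_j+C_j)=B_iB_j(K_i-K_j)+B_jC_i-B_iC_j.$$

This integer is nonzero and bounded independently of $K$. Hence $\operatorname{lcm}(q_1,\dots,q_b)=\Omega(K^b)$.

Join the $b$ networks and the unused terminals by bridges of capacity zero. The result is a planar network with $6bK+O(1)$ edges. Its primal and dual optimal solutions restrict to optimal solutions of the $b$ parts. By Lemma 2.2, $k(G,c)$ and $k^*(G,c)$ are multiples of every $q_i$. □

## 6 Lenses and curve systems

In this section and the next, μ, $G$, $n$, $m$ and $g$ are as in Theorem 1.4, and $l\ne0$ is an extreme point of $\mathcal D(G;\mu)$. Embed $G$ in a closed orientable surface Σ of genus at most $g$ so that all faces are discs.

Contract, within Σ, a maximal forest of edges of length zero. We keep the names $G$ and $l$, although several terminals may now occupy one vertex. Then:

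(a) An edge has length zero if and only if it is a loop.

(b) Every path between terminals $s,t$ has length at least $\mu(s,t)$.

(c) If $z\in\mathbf R^E$ vanishes on loops and $z(P)=0$ for all tight paths $P$, then $z=0$.

For (a), extremality puts each edge of positive length on a tight path. Its ends are then at positive distance, so it does not become a loop. Property (b) holds because distances have not changed. For (c), note that a tight path of the original graph becomes a tight path when its edges of length zero are dropped. Thus $z$, extended by zero, is orthogonal to every constraint that is tight at the original extreme point.

For a terminal $s$, let $D_s$ be the union of the tight paths from $s$, directed away from $s$. We ignore $s$ if $D_s$ has no edges. Along each arc, the distance from $s$ increases by the length of that arc. So the directions are consistent and $D_s$ is acyclic. Moreover, every directed path of $D_s$ extends to a tight path from $s$.

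A *region* of $D_s$ is a component $R$ of $\Sigma\setminus D_s$. Cutting Σ along $D_s$ turns $R$ into the interior of a compact surface $\bar R$, whose boundary circles trace closed walks in $D_s$. We call $R$ a *lens* if it contains no terminal and $\bar R$ is a disc bounded by two directed paths from one corner to another. These paths are the *sides* of the lens. They may pass through terminals, and they may overlap in Σ.

**Lemma 6.1.** *The boundaries of the lenses span a subspace of codimension at most $4g+2n$ in the real cycle space of $D_s$.*

*Proof.* Let $D_s$ have $v$ vertices and $a$ arcs, and hence $2a$ corners. Call a corner a *switch* if its two arcs both enter or both leave its vertex. A vertex carrying no terminal has both entering and leaving arcs, so at least two of its corners are not switches. Since $D_s$ is acyclic, each boundary walk has a positive even number of switches.

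Let $2\sigma(R)$ be the number of switches of $R$, and let $\operatorname{eu}(R)$ be the Euler characteristic of $\bar R$. The count of corners and Euler's formula give

$$\sum_R\sigma(R)\le a-v+n,\qquad\sum_R\operatorname{eu}(R)\ge a-v+2-2g.$$

We have $\sigma(R)\ge1\ge\operatorname{eu}(R)$, with equality throughout exactly when $\bar R$ is a disc bounded by two directed paths. So at most $2g+n$ regions are not of this form. At most $n$ regions contain a terminal.

The second inequality also shows that there are at least $a-v+2-2g$ regions. Hence there are at least $a-v+2-4g-2n$ lenses.

Orient all regions coherently. In a linear relation among their boundaries, the coefficients agree across every arc and are therefore all equal. So the lens boundaries have rank at least $a-v+1-4g-2n$. The cycle space has dimension $a-v+1$. □

Fix a positive integer $N$ such that every $Nl(e)$ is an even integer. A *curve system* is a finite family of closed curves on Σ that avoid the vertices and cross each edge $e$ transversally at exactly $Nl(e)$ points in total. Their intersections and self-intersections must be finitely many transversal double points, none of them on $G$.

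We consider paths on Σ that avoid the double points, cross the curves transversally, and have their ends off the curves. The *cost* of such a path is its number of crossings with the curves. The system is *feasible* if every path between terminals $s,t$ has cost at least $N\mu(s,t)$.

**Lemma 6.2.** *A feasible curve system exists.*

*Proof.* Mark $Nl(e)$ points on each edge $e$. The boundary of a face then carries an even number $2j$ of marks. Inside the face, join each mark by a chord to the mark $j$ positions further on, with the chords in general position. Together the chords form closed curves.

Consider a path that crosses this face between two boundary points. One of the two boundary arcs between them carries at most $j$ marks. The chords from these marks are distinct, and each separates the two points. So replacing the path by this boundary arc does not increase its cost. Every path between terminals can thus be moved into $G$ at no greater cost, and (b) applies. □

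From now on, fix a feasible curve system with as few double points as possible. In a lens, the curves form closed curves and *segments*. A segment is an immersed arc with both ends on the boundary.

**Lemma 6.3.** *Every segment in a lens has one end on each side of the lens.*

*Proof.* Let $R$ be the lens and $o$ the corner at which its sides start. For a point $y\in\bar R$ off the curves, let $f(y)$ be the least cost of a path from $o$ to $y$ within $\bar R$.

Each side extends to a tight path, which by feasibility has minimum cost between its ends. Therefore $f$ increases by 1 at every crossing along either side. Closed paths in the disc $\bar R$ have even cost, so $f$ changes by exactly 1 across any curve. The values of $f$ in the four quadrants at a double point are thus, in cyclic order,

$$(j,\ j+1,\ j+2,\ j+1)\qquad\text{or}\qquad(j,\ j+1,\ j,\ j+1).\tag{6.1}$$

We claim that the second pattern does not occur. Suppose that it occurs at $x$. Call the quadrants of value $j$ *low* and the other two *high*.

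Take a breadth-first search tree, rooted at the cell of $o$, in the adjacency graph of the cells into which the curves cut $\bar R$. Draw it in $R$, and join $x$ to it through each of the two low quadrants. This creates a simple closed curve $J\subset R$ through $x$. It consists of two arcs that start at a common point and end at $x$, and along each of them $f$ increases by 1 at every crossing.

The curve $J$ separates the two high quadrants. Let $w$ be the one inside the disc that $J$ bounds in $R$, and let $w'$ be the other. No terminal lies on or inside $J$.

Remove the double point $x$ by reconnecting the curves so that $w$ and $w'$ are merged. The crossings with $G$ are unchanged. The effect on minimum costs is that a path may now pass through $x$ between $w$ and $w'$ for free. We show that this gives no cheaper path between terminals.

Take a path between terminals that uses the new passage. After deleting closed subpaths and reversing if necessary, we may assume that it passes through $x$ just once, from $w$ to $w'$. It starts outside $J$, so it has a last point $y$ on $J$ before it reaches $x$. Its part from $y$ to $w$ lies in $R$ and therefore costs at least $j+1-f(y)$.

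Instead, follow $J$ from $y$ to a low quadrant, at cost $j-f(y)$, and then cross one curve into $w'$. The resulting path costs no more and does not use the new passage. So the new system is feasible. It has fewer double points, a contradiction. This proves the claim.

In the first pattern of (6.1), each curve has the larger value of $f$ on the same hand before and after the double point. So we can orient a segment with the larger value on its left throughout. At one of its ends $f$ then increases clockwise along the boundary of $\bar R$, and at the other end it increases counterclockwise. These ends lie on different sides. □

## 7 Proof of Theorem 1.4

The curves may be very long, because we have no bound on $N$. We first compress them into a digraph with $O(m)$ vertices.

Orient each curve arbitrarily. The *state* of a crossing of a curve with an edge $e$ consists of:

- the edge $e$ and the direction in which it is crossed;
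- for each terminal $s$ such that the interior of $e$ lies in a lens of $D_s$, the side on which the segment through the crossing starts, or a special symbol if the crossing belongs to a closed curve inside that lens.

At most $2\cdot3^n$ states occur on each edge, and none occur on loops.

Define a digraph Γ as follows. For each state τ that occurs, take two vertices and a *state arc* $\tau^-\to\tau^+$. For each piece of a curve between consecutive crossings with $G$, with states τ and $\tau'$ in this order, add a *link* $\tau^+\to\tau'^-$.

For a real circulation $y$ on Γ, possibly with negative entries, let $y(\tau)$ be its value on the state arc of τ. Define $\pi y\in\mathbf R^E$ by

$$(\pi y)(e)=\sum_{\tau\text{ on }e}y(\tau).$$

Traversing every curve once gives a circulation whose image is $Nl$. So $l$ lies in the image of π.

**Lemma 7.1.** *If $y$ is a circulation on Γ and $L,L'$ are the sides of a lens of some $D_s$, then $(\pi y)(L)=(\pi y)(L')$.*

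*Proof.* Let Λ be the set of links lying on segments that run from $L$ to $L'$ in this lens. At a state inside the lens, either all incident links belong to Λ or none do.

The links of Λ that do not start at such an inner state are exactly the outgoing links of the states that enter the lens through $L$. Those that do not end at an inner state are exactly the incoming links of the states that leave through $L'$.

Sum $y$ over Λ, once by tails and once by heads. The inner states cancel by conservation. So the total value of the states entering through $L$ equals that of the states leaving through $L'$. The same holds with $L$ and $L'$ exchanged. Each state on an edge of a side either enters or leaves through that side, so the two equalities give the assertion. □

*Proof of Theorem 1.4.* Form $D_s^+$ from $D_s$ by adding a return arc from $t$ to $s$ for each terminal $t$ reached from $s$ by a tight path of positive length. On the arcs of $D_s$, the length $l$ is the increment of the distance from $s$. Hence the signed incidence vector $C$ of any cycle of $D_s^+$ satisfies

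$$\sum_{e\in D_s}C(e)l(e)=\sum_t C(ts)\mu(s,t)\in\mathbf Z.\tag{7.1}$$

Fix a spanning tree of $D_s^+$. By Lemma 6.1, we can choose at most $4g+3n$ of its fundamental cycles so that, together with the lens boundaries, they span the cycle space of $D_s^+$. Over all $s$ we choose at most

$$r=n(3n+4g)$$

cycles. Define three matrices.

- $A$ has a row for each chosen cycle and a column for each pair $(s,e)$ with $e\in D_s$. It is block diagonal, and its entries are the numbers $C(e)$.
- $B$ has rows $(s,e)$ and a column for each state. An entry is 1 if the state lies on $e$, and 0 otherwise. So $B$ has at most $M=2n3^nm$ nonzero entries.
- $Z$ has a row for each state. Choose fundamental cycles $y_1,\dots,y_q$ of Γ, with respect to one spanning forest, such that $\pi y_1,\dots,\pi y_q$ form a basis of the image of π. The columns of $Z$ are their restrictions to the state arcs.

Signed fundamental cycle matrices are totally unimodular, and hence so are $A$ and $Z$. Write $l=\sum_i\xi_i\pi y_i$. By (7.1), the vector $ABZ\xi$ is integral.

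We claim that $ABZ$ has rank $q$. Suppose that $ABZ\xi'=0$, and put $z=\sum_i\xi_i'\pi y_i$. Give $z$ the value zero on return arcs. Then $z$ is orthogonal to the chosen cycles, and by Lemma 7.1 it is orthogonal to the lens boundaries. So it is orthogonal to all cycles of every $D_s^+$. A tight path of positive length forms a cycle with its return arc, so $z(P)=0$ for all tight paths $P$. Also $z$ vanishes on loops. By (c), $z=0$, and hence $\xi'=0$.

It follows that $q\le r$, and that some $q$ rows of $A$ form a matrix $A_0$ with

$$k=|\det(A_0BZ)|\ne0.$$

By Cramer's rule $k\xi$ is integral. Each $\pi y_i$ is integral, so $kl$ is integral.

To estimate $k$, apply the Cauchy–Binet formula twice. Since the minors of $A_0$ and $Z$ are $0$ or $\pm1$,

$$k\le\sum_{|I|=|J|=q}|\det B_{I,J}|\le\binom Mq.$$

For the second inequality, expand each determinant over permutations. Every nonzero term is $\pm1$ and corresponds to a different set of $q$ nonzero entries of $B$. Finally,

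$$\binom Mq\le\binom{M+r}{r}\le\Bigl(3+\frac{3M}r\Bigr)^r,\qquad\frac Mr=\frac{2\cdot3^nm}{3n+4g}\le\frac{3^nm}{g+1}.\qquad\square$$

*Proof of Theorem 1.2 (2) and of the upper bound in Theorem 1.3 (2).* The dual optimum is attained at an extreme point, so Theorem 1.4 bounds $\varphi_\mu^*(m,g)$. For $g=0$ the bound is $O(m^{3n^2})$. In general $n(3n+4g)\le3n^2(g+1)$, and $3+3^{n+1}\rho\le\rho^{4/3}$ for large ρ. □

## 8 Two classes with bounded dual fractionality

Demands between vertices satisfy the *cut condition* if the total demand across each cut is at most the capacity of that cut. We use two cases in which this condition guarantees a fractional routing. One is when the graph is planar and all ends of demands lie on one face [12]. The other is when the demands have at most four ends in total, by Papernov's theorem; see [14, Chapter 72]. The following consequence of these results shows that the example in Theorem 1.3 (1) is minimal.

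**Proposition 8.1.** *For every $n$ there is an integer $k_n$ with the following property. If μ is an integral weight on $n$ terminals, and $G$ either has treewidth at most 2 or is planar with all terminals on one face, then $k^*(G,c)\le k_n$.*

*Proof.* We find a set $W\supseteq S$ with $|W|\le6n$ and partition the edges into subgraphs $G_X$, indexed by distinct subsets $X\subseteq W$. These subgraphs will share vertices only in $W$ and satisfy $V(G_X)\cap W=X$. In each $G_X$, the cut condition will be sufficient for demands on $X$.

In the planar case take $W=S$ and $G_S=G$. In the other case, take a rooted tree decomposition with bags of size at most 3 in which adjacent bags share at most two vertices. Mark one bag containing each terminal, and close the marked set under least common ancestors. Let $W$ be the union of the at most $2n$ marked bags. Each component of the unmarked part of the tree is adjacent to at most two marked bags. So each component of $G-W$ has at most four neighbours in $W$. Assign the edges incident with such a component to $G_X$, where $X$ is its set of neighbours. Assign an edge inside $W$ to the set of its ends.

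Form an auxiliary multigraph on $W$ that has, for each $X$, a complete graph on $X$ with edges labelled $X$. For $\emptyset\ne U\subsetneq X$, fix a minimum cut $F_{X,U}$ of $G_X$ separating $U$ from $X\setminus U$. Splitting paths at $W$ and applying the cut condition shows that $M(G;S,\mu)$ has the same value as the following program: maximize the weighted flow on the $S$-paths of the auxiliary graph, subject to a total load of at most $c(F_{X,U})$ on the edges labelled $X$ that leave $U$.

The constraint matrix of this program belongs to a finite set depending only on $n$. So its dual has an optimal solution $(y_{X,U})$ whose common denominator is bounded in terms of $n$. Put $l=\sum y_{X,U}\chi_{F_{X,U}}$. Splitting an $S$-path of $G$ at $W$ shows that $l\in\mathcal D(G;\mu)$. The cost of $l$ is the optimal value. □

## 9 Concluding remarks

Bounded genus cannot be replaced by bounded treewidth in the polynomial upper bound. For $K=2$, the graphs of Proposition 4.2 have $O(h)$ edges and require denominators at least $2^h/\|\mu\|$. They have treewidth at most 13, as one sees by taking each tube together with the six terminals as a bag.

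Two questions remain open. The first is the exact degree of growth for planar graphs, which Theorem 1.3 places between $\lfloor d/3\rfloor$ and $3|S|^2$. We do not know whether the linear growth in Example 3.3 is the worst possible for three commodities.

The second concerns the primal problem. For fixed μ and fixed genus, Theorem 1.4 bounds the denominator of the optimal value by a polynomial in $m$, independently of the integral capacities. We have not proved such a bound for the optimal multiflows themselves, even on planar graphs.
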